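# Secant Type Path-Following for Proper Analytic Homotopies: Residual ε in n·exp(O(√log(n/ε))) Evaluations

Claude

*Autonomous unpublished manuscript*

We study bounded complex analytic systems of $n$ equations that are known only through their values. Consider an analytic homotopy whose points of residual at most $\varepsilon$ keep a fixed distance from the boundary, for all parameters in a fixed complex neighbourhood of $[0,1]$. Starting from a zero of the first system, a randomized secant type method finds a point of residual $\varepsilon$ for the last one with $n\exp(O(\sqrt{\log(n/\varepsilon)}))$ expected evaluations. The bound holds for every such input and contains no condition number. It also holds for every normalized system of $n$ homogeneous polynomials of bounded degree in $n+1$ variables. For polynomially small $\varepsilon$ the cost is $n^{1+o(1)}$ evaluations and $n^{3+o(1)}$ exact operations, and the exponent $1$ is optimal. If all zeros of the target are well conditioned relative to $\varepsilon$, the output is an approximate zero for Newton's method. Without the boundary hypothesis, $n^{\Omega(\log n)}$ evaluations can be necessary.

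*Key Words:* secant method; homotopy method; black box; approximate zero; analytic martingale; complexity.

*Contents.* 0. Introduction and main results. 1. Point estimates and basic lemmas. 2. A secant method for a sequence of linear systems. 3. Exit theorem. 4. Path-following. 5. Lower bounds. 6. Miscellaneous.

## 0. INTRODUCTION AND MAIN RESULTS

Let $f$ be an analytic map from an open subset of $\mathbb C^n$ to $\mathbb C^n$, and suppose that we can only ask for its value at a point. One such request, which returns the vector $f(x)$, is an *evaluation*. The secant sequence

$$x_{k+1}=x_k-([x_k,x_{k-1}]f)^{-1}f(x_k)$$

suits this situation, because a divided difference operator $[y,x]f$ can be built from $n$ new evaluations [19, Subsection 8.3]. We ask how many evaluations are needed when no good starting point is known.

Recall that $x_0$ is an *N approximate zero* of $f$, with associated zero $\zeta$, if its Newton iterates satisfy $\|x_k-\zeta\|\le 2^{1-2^k}\|x_0-\zeta\|$. Put

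$$\gamma(f,\zeta)=\sup_{k\ge2}\big\|Df(\zeta)^{-1}D^kf(\zeta)/k!\big\|^{1/(k-1)} .$$

We quote two known results. The first is used below and the second serves for comparison.

**N-γ-THEOREM [3].** *If $\zeta$ is a regular zero of $f$ and $\gamma(f,\zeta)\|x_0-\zeta\|\le(3-\sqrt7)/2$, then $x_0$ is an N approximate zero with associated zero $\zeta$.*

**SECANT PATH FOLLOWING THEOREM (Yakoubsohn [19, Theorem 0.6]).** *Let $\zeta_t$, $0\le t\le1$, be a path of regular zeros of a homotopy $h_t$. Let $\gamma(h)$ and $C(h)$ be the maxima of $\gamma(h_t,\zeta_t)$ and $\|Dh_t(\zeta_t)^{-1}\|$, and let $L(h)$ be the length of $t\mapsto h_t$. For a suitable subdivision, $O(1+\gamma(h)C(h)L(h))$ secant steps lead from $\zeta_0$ to an N approximate zero of $h_1$.*

This amounts to about $n\gamma(h)C(h)L(h)$ evaluations, a number that is unbounded as the path approaches a singular point. We show that, for complex analytic homotopies whose zeros cannot escape and for polynomially small residuals, the whole computation costs as much as $n^{o(1)}$ divided difference operators.

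Vector norms are Hermitian, matrix norms are operator norms, and $B(x,r)$ is the open ball. Algorithms work in exact arithmetic. An arithmetic operation, comparison, square root, exponential, logarithm or uniform random draw counts as one operation. In our upper bounds the expectation is over the draws of the algorithm only. The constants $c$, $C$ and those in $O(\cdot)$ are absolute. We write

$$Q(s)=\exp\sqrt{\log s},\qquad I_\delta=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\delta\}.$$

**PATH FOLLOWING THEOREM 0.1.** *Let $0<\delta,\varepsilon\le\frac12$, let $\Omega\subset B(0,1)\subset\mathbb C^n$ be open, and let $h:I_\delta\times\Omega\to\mathbb C^n$ be analytic with $\|h\|\le1$. Suppose that $h$ is proper in the following sense: for all $(t,x)\in I_\delta\times\Omega$,*

$$\|h(t,x)\|\le\varepsilon\ \Longrightarrow\ B(x,\delta)\subset\Omega. \tag{P}$$

*There is a randomized algorithm which, given $\delta$, $\varepsilon$ and a zero $x_0$ of $h_0=h(0,\cdot)$, halts almost surely with a point $x\in\Omega$ such that $\|h_1(x)\|<\varepsilon$. Its expected number of evaluations of $h$ is at most*

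$$\delta^{-1}(n+\delta^{-2})\,Q\big(n/(\delta\varepsilon)\big)^C .$$

*Its expected number of other operations is at most $n^2$ times this bound.*

The real path issued from $x_0$ may be singular. Even when it is regular, the output need not be near its endpoint, because the algorithm makes complex detours.

A first consequence is a criterion on a starting point that involves no derivative.

**COROLLARY 0.1.** *Let $\delta$ and $\Omega$ be as above, let $f:\Omega\to\mathbb C^n$ be analytic with $\|f\|\le1$, and let $0<4\varepsilon<b\le1$. Suppose that*

- *$\|f(x)\|\ge b$ whenever $B(x,\delta)\not\subset\Omega$,*
- *a point $x_0$ with $\|f(x_0)\|\le b/2$ is given.*

*Then a point with $\|f(x)\|<\varepsilon$ can be found within the bounds of Theorem 0.1.*

For homogeneous polynomials we need neither a boundary hypothesis nor a start system.

**BÉZOUT THEOREM 0.2.** *Let $f=(f_1,\dots,f_n)$ consist of complex homogeneous polynomials in $n+1$ variables, of degrees between $1$ and $d$, with $\|f\|\le1$ on the unit sphere. There is a randomized algorithm which, given $d$ and $0<\varepsilon\le\frac12$, halts almost surely with a unit vector $z$ such that $\|f(z)\|<\varepsilon$. Its expected number of evaluations is at most*

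$$(n+d^2)\,Q(nd/\varepsilon)^C .$$

*Its expected number of other operations is at most $n^2$ times this bound.*

Fix $\delta$ and $d$, and suppose that $\log(1/\varepsilon)=o(\log^2n)$. Both theorems then give $n^{1+o(1)}$ evaluations and $n^{3+o(1)}$ operations. These are the exponents for reading a linear system and solving it by Gaussian elimination. Reading a system of quadrics already takes $\binom{n+2}{2}$ evaluations.

Conditioning enters only in passing from a small residual to a zero, and only at the target system.

**COROLLARY 0.2.** (1) *In Theorem 0.1, suppose that $\|Dh_1(\zeta)^{-1}\|\le\kappa$ at every zero $\zeta$ of $h_1$, and that $\varepsilon\le\delta^2/(16\kappa^2)$. Then the output is an N approximate zero of $h_1$.*

(2) *In Theorem 0.2, suppose that $\|(Df(\zeta)|_{\zeta^\perp})^{-1}\|\le\kappa$ at every unit zero $\zeta$, and that $\varepsilon\le1/(64d\kappa^2)$. Then the output is proportional to $\zeta+y$, where $\zeta$ is a unit zero, $y\perp\zeta$ and $\|y\|\le4\kappa\varepsilon$. The point $\zeta+y$ is an N approximate zero of $f$ restricted to $\zeta+\zeta^\perp$.*

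The exponent of $n$ in the number of evaluations cannot be lowered.

**THEOREM 0.3.** *Suppose that a randomized algorithm makes at most $m$ evaluations and succeeds with probability at least $\frac12$, either*

- *on every input of Theorem 0.1 with $\Omega=B(0,1)$, $\delta=\frac14$ and a given $\varepsilon\le\frac1{32}$, or*
- *on every input of Theorem 0.2 with all degrees equal to $d$ and a given $\varepsilon\le(16n)^{-d/2}$.*

*Then $m\ge n/3-1$.*

Nor can the boundary hypothesis be replaced by the promise that a well conditioned zero exists.

**THEOREM 0.4.** *Let $k\ge2$. Consider the analytic maps $f:B(0,1)\to\mathbb C^n$ with $\|f\|\le1$ that have a zero $\zeta$ with $\|\zeta\|\le\frac12$ and $\|Df(\zeta)^{-1}\|\le4^k$. Suppose that, for each of them, a randomized algorithm with at most $m$ evaluations finds a point with $\|f(x)\|\le4^{-k-1}$ with probability at least $\frac12$. Then*

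$$m+1\ge c\,n^{k-2}(256k)^{-k}.$$

*For $k=\lfloor\log_4n\rfloor$ this is $n^{\Omega(\log n)}$.*

Let us compare with earlier work. For real Lipschitz maps a topological guarantee does not make the problem tractable: approximate Brouwer fixed points require exponentially many evaluations [9]. For complex polynomial systems, the solutions of Smale's 17th problem concern random or randomly perturbed inputs [2, 5]. Lairez [13] obtains $O(n^4d^2)$ continuation steps on average.

The closest black-box result is due to Bürgisser, Cucker and Lairez [6]; see also [11]. They apply an independent random unitary change of variables to each equation, and their cost is polynomial in $n$, $d$ and an averaged $\gamma$ number. For one polynomial in one variable, Kim, Martens and Sutherland [12] bound the cost of path-lifting logarithmically in terms of the critical values.

These works produce approximate zeros. We produce a small residual for every admissible input, and an approximate zero under the hypotheses of Corollary 0.2. We know of no earlier bound for these nonlinear problems that is almost linear in $n$.

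The proof rests on one principle. We move at random on small analytic discs lying almost in the solution curve. The logarithm of the norm of any analytic function then increases in the mean, while an $n\times n$ determinant of our matrices has logarithm at most $n$ times a logarithmic factor. We arrange that every costly event raises such a logarithm by a definite amount. This is done for the secant updates in Section 2 and for the steps in Section 3.

Several ingredients are borrowed. The walk is an analytic martingale [7], sampled like the walk on spheres [14]. Step control by Taylor coefficients appears in [18]. Rank one secant updates go back to Broyden [4], and counting them as the mistakes of a learner is close to [10]. Our update is the greedy form of the subspace update of [1], and its effect on a determinant is used in [20]. The recursion between scales has the shape of a multigrid W-cycle.

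## 1. POINT ESTIMATES AND BASIC LEMMAS

All evaluations are made through the following divided differences.

**LEMMA 1.1.** *Let $g(s)=\sum g_js^j$ be analytic with $\|g\|\le3$ for $|s|\le\rho$. Let $0<\nu\le\frac12$, and let $s_0,\dots,s_k$ be the roots of $s^{k+1}=(\nu\rho)^{k+1}$. Then*

$$[s_0,\dots,s_k]g=\frac1{k+1}\sum_j s_j^{-k}g(s_j)$$

*differs from $g_k$ by at most $6\nu\rho^{-k}$.*

*Proof.* The sum equals $\sum_{m\ge0}g_{k+m(k+1)}(\nu\rho)^{m(k+1)}$, and $\|g_j\|\le3\rho^{-j}$. ∎

Next comes Jensen's inequality with a gain. We write $\operatorname{mean}_r$ for the average over $|s|=r$.

**LEMMA 1.2.** *Let $V$ be a vector function analytic near $|s|\le r$. Then $\operatorname{mean}_r\log\|V\|^2\ge\log\|V(0)\|^2$. If $V(0)\neq0$ and $V'(0)^\perp$ is the component of $V'(0)$ orthogonal to $V(0)$, then*

$$\operatorname{mean}_r\log\|V\|^2\ge\log\|V(0)\|^2+\log\Big(1+r^2\frac{\|V'(0)^\perp\|^2}{\|V(0)\|^2}\Big).$$

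*Proof.* We may assume $V(0)\ne0$. For $\theta>0$, let $\phi$ be the zero-free analytic function on the disc with $|\phi|^2=\|V\|^2+\theta$ on the circle. Parseval's identity for $Y=V/\phi$ gives $\|Y(0)\|^2+r^2\|Y'(0)\|^2\le1$. Since $Y'(0)^\perp=V'(0)^\perp/\phi(0)$, we get

$$\|V(0)\|^2+r^2\|V'(0)^\perp\|^2\le|\phi(0)|^2=\exp\operatorname{mean}_r\log(\|V\|^2+\theta).$$

Let $\theta$ decrease to $0$. ∎

From now on $W$ denotes an $n\times n$ matrix with independent entries uniform in the unit disc. Thus $\|W\|\le n$, and $e^{i\theta}W$ has the same law as $W$. We put $\|A^{-1}\|=\infty$ when $A$ is singular. The following estimate is of a standard kind; compare [16].

**LEMMA 1.3.** *For every fixed matrix $A$ and all $\tau,\mu>0$,*

$$\mathbb P\big(\|(A+\tau W)^{-1}\|>\mu\big)\le n^3(\mu\tau)^{-2}.$$

*Proof.* On this event some column is within $\sqrt n/\mu$ of the span of the others. Fix a column and condition on the others. A unit vector orthogonal to them has a coordinate of modulus at least $n^{-1/2}$. Condition also on all entries of the chosen column except the corresponding one. That entry of $W$ must then lie in a disc of radius $n/(\mu\tau)$. Sum over the $n$ columns. ∎

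**LEMMA 1.4.** *Let $H(s,y)$ be analytic on $B(0,2)\subset\mathbb C\times\mathbb C^n$, with values in $\mathbb C^n$, $\|H\|\le3$ and $H(0,0)=0$. Suppose that $J=\partial_yH(0,0)$ satisfies $\|J^{-1}\|\le\mu$, where $\mu\ge216$. Let $y(s)=\sum_{k\ge1}a_ks^k$ solve $H(s,y(s))=0$. Then:*

(1) *$\|a_k\|\le\mu^{3k}$.*

(2) *$\|\partial_yH(0,y)^{-1}\|\le2\mu$ for $\|y\|\le\mu^{-2}$.*

(3) *Let $\hat y(s)=\sum_{j=1}^k\hat a_js^j$. If the coefficients $e_1,\dots,e_k$ of $s,\dots,s^k$ in $H(s,\hat y(s))$ have norm at most $\theta\le\frac12$, then $\|\hat a_k-a_k\|\le\theta\mu^{3k}$.*

*Proof.* Cauchy's estimates give $\|DH\|\le3$ and $\|D^2H\|\le12$ on $B(0,1)$. For $|s|,\|e\|\le\mu^{-3}$ consider the map

$$y\mapsto y-J^{-1}(H(s,y)-e),\qquad\|y\|\le8\mu^{-2}.$$

Its derivative has norm at most $108/\mu\le\frac12$, which proves (2). It moves the origin by at most $4\mu^{-2}$. It therefore has a unique fixed point $y(s,e)$, which is analytic in $(s,e)$ and $2\mu$-Lipschitz in $e$. Cauchy's estimate for $y(s,0)$ gives (1).

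For (3), put $e(s)=\sum_{j\le k}e_js^j$. By uniqueness of formal solutions, $\hat y$ is the Taylor polynomial of $y(s,e(s))$. For $|s|\le\mu^{-3}$ we have $\|e(s)\|\le2\theta\mu^{-3}$, hence $\|y(s,e(s))-y(s,0)\|\le\theta$. Apply Cauchy's estimate again. ∎

## 2. A SECANT METHOD FOR A SEQUENCE OF LINEAR SYSTEMS

All parameters depend on one integer $\ell$, which is assumed larger than an absolute constant:

$$Z=2^\ell,\qquad\mu=Z^5,\qquad\tau=Z^{-3},\qquad p=2\ell,\qquad\omega=\mu^{-20p},$$

$$K=2^{\lceil\sqrt\ell\,\rceil},\qquad\xi=\frac1{64K^2},\qquad\eta=\frac\xi{16},\qquad c_j=\xi K^j .$$

Let $q$ be the least integer with $c_q\ge\mu^2$. Then $q=O(\sqrt\ell)$ and $1+c_q\le\mu^3$. The numbers $2^q$ and $1/\eta$ are $2^{O(\sqrt\ell)}$.

In this section $J$ is an unknown $n\times n$ matrix with $\|J\|\le1$. A *product* takes a vector $v$ and returns a vector $[Jv]$ with $\|[Jv]-Jv\|\le\omega\|v\|$. Put

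$$X_j=\begin{pmatrix}I\\c_jJ\end{pmatrix},\qquad E=\begin{pmatrix}I&0\\0&KI\end{pmatrix},\qquad\text{so that }X_j=EX_{j-1}.$$

A *frame* is an $n\times2n$ matrix $M$ with $MM^*=I$. The method stores frames $M_0,\dots,M_q$, and the range of $M_j^*$ is its current guess for the graph of $c_jJ$. Initially $M_j=(I\ \ 0)$ for $j<q$, and $M_q=(0\ \ I)$. The frames $M_0$ and $M_q$ never change. All frames are kept when $J$ is replaced by another matrix.

The *update* of a frame $M$ along $w\neq0$ is

$$M'=(I-uu^*)M+u\,\frac{w^*}{\|w\|},\qquad u=\frac{Mw}{\|Mw\|},$$

where $u$ is any unit vector if $Mw=0$. Since $(I-uu^*)Mw=0$, the matrix $M'$ is again a frame. For an injective $2n\times n$ matrix $X$, let $\sigma(M,X)\le1$ be the minimum of $\|Me\|$ over the unit vectors $e$ in the range of $X$.

**LEMMA 2.1.** *If $MX$ is invertible and $w$ lies in the range of $X$, then*

$$|\det M'X|=\frac{\|w\|}{\|Mw\|}\,|\det MX|,\qquad\sigma(M',X)\ge\sigma(M,X).$$

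*Proof.* The matrix $(M'X)(MX)^{-1}$ has the form $I+ua^*$, so its determinant is its eigenvalue on $u$. It maps $Mw=\|Mw\|u$ to $M'w=\|w\|u$. This proves the identity.

Write a vector in the range of $X$ as $e=\alpha w+e_1$ with $e_1\perp w$. Then $M'e=(I-uu^*)Me_1+\alpha\|w\|u$, and the two terms are orthogonal. The first equals $M(e_1-\beta w)$ for some scalar $\beta$, so its norm is at least $\sigma(M,X)\|e_1\|$. Hence $\|M'e\|\ge\sigma(M,X)\|e\|$. ∎

We define two recursive procedures. Put $\mathrm{Solve}_0(y)=y$. For $1\le j\le q$, the procedure $\mathrm{Pass}_j(y)$ returns $(0,0)$ if $y=0$. Otherwise it does the following.

(a) Put $T_j=M_jEM_{j-1}^*$. Let $y'=T_j^{-1}y$ if $T_j$ is invertible, and let $y'$ be a nonzero vector of its kernel if not.

(b) Compute $v=\mathrm{Solve}_{j-1}(y')$ and $w=(v,c_j[Jv])$.

(c) If $\|w-M_j^*M_jw\|\le\eta\|w\|$, return $(v,w)$. Otherwise *interrupt* all pending calls of Pass and Solve. In that case, update $M_j$ along $w$ if $j<q$, and raise an *alarm* if $j=q$.

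The procedure $\mathrm{Solve}_j(y)$ computes

$$(v_1,w_1)=\mathrm{Pass}_j(y),\qquad(v_2,w_2)=\mathrm{Pass}_j(y-M_jw_1),$$

and returns $v_1+v_2$. It uses fewer than $2^{j+1}$ products. In (b) we always have

$$\|w-X_jv\|\le\mu^{-7}\|v\|. \tag{1}$$

**LEMMA 2.2.** *If $\mathrm{Solve}_j(y)$ is not interrupted, its output satisfies $\|X_jv-M_j^*y\|\le\xi\|y\|$.*

*Proof.* For $j=0$ this follows from $c_0=\xi$. Assume it for $j-1$, and consider a completed call $\mathrm{Pass}_j(y)$ with $y\ne0$. We have $\|v\|\le\|X_{j-1}v\|\le2\|y'\|$, so the induction hypothesis and (1) give

$$\|w-EM_{j-1}^*y'\|\le2K\xi\|y'\|.$$

Since $E$ does not shorten vectors, $\|w\|\ge(1-2K\xi)\|y'\|$. The test in (c) gives $\|M_jw\|\ge(1-\eta)\|w\|$. Hence

$$\|T_jy'\|\ge\|M_jw\|-2K\xi\|y'\|\ge\tfrac12\|y'\|.$$

So $y'$ is not in the kernel of $T_j$. It follows that $T_jy'=y$ and $\|y'\|\le2\|y\|$, and therefore

$$\|M_jw-y\|\le4K\xi\|y\|,\qquad\|v\|\le\|w\|\le2\|y\|.$$

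Apply these estimates to the two passes of $\mathrm{Solve}_j(y)$. The component of $w_1+w_2-M_j^*y$ in the range of $M_j^*$ has norm at most $(4K\xi)^2\|y\|=\xi\|y\|/4$. Its orthogonal component has norm at most $4\eta\|y\|=\xi\|y\|/4$. By (1), replacing $w_1+w_2$ with $X_j(v_1+v_2)$ adds at most $4\mu^{-7}\|y\|\le\xi\|y\|/2$. ∎

To solve $Ja=b$, the procedure $\mathrm{Lin}(b)$ puts $y_0=b$ and computes

$$v_i=c_q\,\mathrm{Solve}_q(y_i),\qquad y_{i+1}=y_i-[Jv_i],\qquad0\le i<100p\ell .$$

It returns $a=\sum v_i$. A call of $\mathrm{Solve}_q$ interrupted by an update is started again. An alarm ends the procedure.

**PROPOSITION 2.1.** *If $\mathrm{Lin}(b)$ returns $a$, then $\|Ja-b\|\le3\mu^3\omega\|b\|$. A call that makes $k$ updates uses at most $(1+k)2^{O(\sqrt\ell)}$ products and $n^2(1+k)2^{O(\sqrt\ell)}$ operations.*

*Proof.* Lemma 2.2 with $M_q=(0\ \ I)$ gives $\|Jv_i-y_i\|\le\xi\|y_i\|$ and $\|v_i\|\le\mu^3\|y_i\|$. So $\|y_{i+1}\|\le\|y_i\|/2$, and the last residual has norm at most $\omega\|b\|$. The errors of the products $[Jv_i]$ add up to at most $2\mu^3\omega\|b\|$.

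There are at most $100p\ell+k+1$ calls of $\mathrm{Solve}_q$, which gives the number of products. An update of $M_j$ changes $T_j$ and $T_{j+1}$ by matrices of rank at most one. Their QR factorizations can be maintained in $O(n^2)$ operations per update [8]. Step (a) then takes $O(n^2)$ operations by back substitution. ∎

It remains to pay for the updates. We use the potential

$$\Psi=\sum_{0<j<q}\log|\det M_jX_j|^2\ \le\ 6nq\log\mu. \tag{2}$$

It vanishes for the initial frames, whatever $J$ is. Call $J$ *regular* for the current frames if

$$\|J^{-1}\|\le\mu\qquad\text{and}\qquad\|(M_jX_j)^{-1}\|\le\mu^2\quad(0<j<q).$$

**PROPOSITION 2.2.** *Suppose that $J$ is regular, and that calls of* Lin *are then made with this $J$. No alarm occurs, and each of the next $Z$ updates increases $\Psi$ by at least $\eta^2/2$.*

*Proof.* At level $q$ we have $\|w-M_q^*M_qw\|=\|v\|$ and $\|w\|\ge(c_q/\mu-\mu^{-7})\|v\|\ge\|v\|/\eta$. So the test succeeds.

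Consider an update of $M=M_j$ along $w$, and write $X=X_j$. Here $v\neq0$ by Lemma 2.2. Put $\tilde X=X+(w-Xv)v^*/\|v\|^2$. Then $w=\tilde Xv$, and $\tilde X-X$ has rank at most one and norm at most $\mu^{-7}$.

Both $X$ and $\tilde X$ have upper block $I$, so neither shortens vectors. For any frame, the values of $\sigma$ at $X$ and at $\tilde X$ therefore differ by at most $2\mu^{-7}$. By Lemma 2.1 applied to $\tilde X$, the update lowers $\sigma(M,X)$ by at most $4\mu^{-7}$.

Regularity and $\|X\|\le\mu^3$ give $\sigma(M,X)\ge\mu^{-5}$ at the outset. Throughout the next $Z$ updates we thus have $\sigma(M,X)\ge\mu^{-5}/2$, and so $\|(MX)^{-1}\|\le2\mu^5$. Replacing $X$ with $\tilde X$ consequently multiplies each of $\det MX$ and $\det M'X$ by a factor within $2\mu^{-2}$ of $1$.

The test failed, so $\|Mw\|^2<(1-\eta^2)\|w\|^2$. By Lemma 2.1, $\Psi$ increases by at least $\eta^2-O(\mu^{-2})\ge\eta^2/2$. ∎

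**LEMMA 2.3.** *Fix the frames and a matrix $J_0$ with $\|J_0\|+n\tau\le1$. Then $J=J_0+\tau W$ is regular with probability at least $1-qn^3Z^{-4}$.*

*Proof.* We show that each of the $q$ conditions fails with probability at most $n^3Z^{-4}$. For $J^{-1}$ this is Lemma 1.3.

Write $M_j=(A\ \ B)$ and $Y=M_jX_j=A+c_jBJ$. Suppose first that $B$ is invertible. By Lemma 1.3, the matrix

$$N=(c_j^{-1}B^{-1}A+J)^{-1}=c_jY^{-1}B$$

exists and has norm at most $\mu$, except with probability $n^3Z^{-4}$. Since $AA^*+BB^*=I$,

$$Y^{-1}=(I-NJ)A^*+c_j^{-1}NB^* .$$

Its norm is at most $1+\mu+\mu/\xi\le\mu^2$.

Frames with $B$ invertible are dense, and the condition $\|Y^{-1}\|>\mu^2$ is open in $M_j$. Fatou's lemma extends the bound to every frame. ∎

## 3. EXIT THEOREM

Theorems 0.1 and 0.2 follow from one statement about $n$ equations in $n+1$ unknowns $z=(t,x)\in\mathbb C\times\mathbb C^n$.

**EXIT THEOREM 3.1.** *Let $R\ge1$ and $0<\varepsilon\le\frac12$. Let $U$ be an open subset of $\{|\operatorname{Re}t|\le R,\ \|x\|\le R\}$, and let $F:U\to\mathbb C^n$ be analytic with $\|F\|\le1$. Let $S$ be a Borel set whose membership can be tested in $O(n)$ operations, and let $z_0\in S\cap U$. Suppose that*

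$$z\in S\cap U\ \text{ and }\ \|F(z)-F(z_0)\|\le\varepsilon\quad\Longrightarrow\quad B(z,3)\subset U. \tag{3}$$

*The walk defined below stops after a bounded random number $N$ of steps. Its points $z_i=(t_i,x_i)\in U$ have the following properties.*

(1) *We always have $\|F(z_i)-F(z_0)\|\le\varepsilon$. For $i<N$, we have $z_i\in S$ and $\|z_{i+1}-z_i\|\le1$.*

(2) *$\mathbb E\,t_N=t_0$.*

(3) *$\mathbb P(z_N\in S)\le\varepsilon$.*

(4) *The expected number of evaluations is at most $(n+R^2)Q(nR/\varepsilon)^C$. The expected number of other operations is at most $n^2$ times this bound.*

Let $\ell$ be the least integer with $Z=2^\ell\ge(C_0nR/\varepsilon)^4$, where $C_0$ is a large absolute constant. We use the parameters of Section 2, together with

$$\rho=\mu^{-3}/3,\qquad\nu=\mu^{-25p}.$$

For $k\le p$, the error in Lemma 1.1 is then at most $\omega/2$.

The walk carries a small matrix $G_i$, with $G_0=\tau W_0$. The matrices $W_0,W_1,\dots$ are independent copies of $W$. At step $i$ put

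$$H(s,y)=F(t_i+s,x_i+y)-F(z_i)+G_iy,\qquad J=\partial_xF(z_i)+G_i .$$

A product $[Jv]$ is $\|v\|$ times the secant slope of $s\mapsto H(0,sv/\|v\|)$ between $\pm\nu\rho$. It costs two evaluations. Step $i$ is the following.

**(W1)** If $z_i\notin S$ or $i=Z$, stop.

**(W2)** Put $\hat y_0=0$. For $k=1,\dots,p$:

- use Lemma 1.1 to compute an approximation $\hat b_k$ of the coefficient $b_k$ of $s^k$ in $H(s,\hat y_{k-1}(s))$;
- put $\hat a_k=\mathrm{Lin}(-\hat b_k)$ and $\hat y_k(s)=\hat y_{k-1}(s)+\hat a_ks^k$.

Stop at once if an alarm occurs, if $\|\hat a_k\|>2\mu^{3k}$, or if the total number of updates in the walk reaches $Z$.

**(W3)** Put

$$\gamma=\max\Big(1,\ \max_{k\le p}\|\hat a_k\|^{1/k}\Big),\qquad r=\frac1{4\gamma}.$$

Draw $s$ uniformly on $|s|=r$, and put $z_{i+1}=z_i+(s,\hat y_p(s))$. Then put $G_{i+1}=G_i+\tau W_{i+1}$.

We always have $\|G_i\|\le2nZ^{-2}$. Whenever $B(z_i,2)\subset U$, it follows that $\|H\|\le3$ on $B(0,2)$ and that $\|J\|\le1$.

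A step that enters (W2) is called *good* if $J$ is regular for the frames in force at that moment. Otherwise it is called *bad*.

**LEMMA 3.1.** *The walk is well defined and satisfies assertion* (1) *of Theorem 3.1. In a good step,* (W2) *can stop only because of the number of updates. The coefficients computed in such a step satisfy $\|\hat a_k-a_k\|\le\mu^{-5p}$, where the $a_k$ are those of Lemma 1.4.*

*Proof.* Suppose that $z_i\in S\cap U$ and $\|F(z_i)-F(z_0)\|\le\varepsilon$, so that $B(z_i,3)\subset U$. As long as (W2) has not stopped, $\|\hat y_{k-1}(s)\|\le1$ for $|s|\le\rho$. So Lemma 1.1 applies, and $\|\hat b_k\|\le\mu^{4p}$ by Cauchy's estimate.

The coefficient of $s^k$ in $H(s,\hat y_k(s))$ is $e_k=J\hat a_k+b_k$, and later terms of $\hat y$ do not change it. By Proposition 2.1,

$$\|e_k\|\le3\mu^{3+4p}\omega+\omega\le\mu^{-8p}.$$

In a good step, Lemma 1.4 gives $\|\hat a_k-a_k\|\le\mu^{-5p}$ and $\|\hat a_k\|\le2\mu^{3k}$. Proposition 2.2 excludes an alarm.

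Now let (W3) be reached, in a good or a bad step. For $|s|\le2r$ we have $\|\hat y_p(s)\|\le1$, so $H(s,\hat y_p(s))$ is bounded by $3$ there. For $|s|=r$, Cauchy's estimate for the terms of order greater than $p$ gives

$$\|H(s,\hat y_p(s))\|\le\mu^{-8p}+3\cdot2^{-p}\le4Z^{-2}.$$

Also $|s|\le\frac14$ and $\|\hat y_p(s)\|\le\frac13$. Hence $\|z_{i+1}-z_i\|\le1$, $B(z_{i+1},2)\subset U$, and

$$\|F(z_{i+1})-F(z_i)\|\le(n+4)Z^{-2}.$$

Over at most $Z$ steps these errors add up to at most $\varepsilon$. This completes the induction. ∎

We now build the potential that counts the steps. Regard the exact coefficients $a_k$ as functions of $(z,G)\in U\times\mathbb C^{n\times n}$. They are defined wherever $\Delta=\det(\partial_xF(z)+G)$ does not vanish.

Along a level curve $x(t)$ of $F(t,x)+Gx$ we have $a_k=x^{(k)}(t)/k!$. Therefore

$$a_1=-(\partial_xF+G)^{-1}\partial_tF,\qquad(k+1)a_{k+1}=\partial_ta_k+(\partial_xa_k)a_1. \tag{4}$$

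By induction, $\Delta^{2k-1}a_k$ extends analytically to $U\times\mathbb C^{n\times n}$. So do the vector functions

$$V_{k,m}=\Delta^{3p}\,(2^m,a_k),\qquad1\le k<p,\quad0\le m\le16p\ell .$$

Put

$$\Phi(z,G)=2(\operatorname{Re}t)^2+\|x\|^2+\sum_{k,m}\log\|V_{k,m}(z,G)\|^2,\qquad\Phi_i=\Phi(z_i,G_i).$$

Let $\mathcal F_i$ record everything that precedes the random draws in (W3) of step $i$.

**LEMMA 3.2.** (1) *We always have $\Phi_i\le3R^2+C\ell^5$. If step $i$ is good, then $\Phi_i\ge-Cn\ell^5$.*

(2) *If step $i$ is good and reaches* (W3), *then $\mathbb E(\Phi_{i+1}\mid\mathcal F_i)\ge\Phi_i+\frac1{500}$.*

*Proof.* (1) Since $\|J\|\le1$, we have $|\Delta|\le1$ and $\|J^{-1}\|\le1/|\Delta|$. If $\Delta\ne0$, Lemma 1.4 with $\mu/|\Delta|$ in place of $\mu$ gives $|\Delta|^{3p}\|a_k\|\le\mu^{3p}$. If $\Delta=0$, then $V_{k,m}=0$. So each of the $O(\ell^3)$ logarithms is at most $O(\ell^2)$. In a good step $|\Delta|\ge\mu^{-n}$, and each logarithm is at least $-6pn\log\mu$.

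(2) By Lemma 1.2, no logarithmic term decreases in the mean when $s$ is drawn. The same holds when $\tau W_{i+1}$ is added: apply the lemma to $\lambda\mapsto V_{k,m}(z_{i+1},G_i+\lambda\tau W_{i+1})$ on $|\lambda|\le1$, and use the rotation invariance of $W$.

The quadratic part of $\Phi$ increases in the mean by $r^2+\sum_k\|\hat a_k\|^2r^{2k}$. This is at least $\frac1{16}$ if $\gamma=1$ or $\gamma=\|\hat a_1\|$.

In the remaining case, $\|\hat a_{k+1}\|=\gamma^{k+1}$ for some $1\le k<p$. Choose $m$ with $\gamma^k\le2^m<2\gamma^k$. This $m$ is in the allowed range, because $1\le\gamma^k\le2\mu^{3p}$. For $s$ near $0$ put

$$a(s)=a_k\big(z_i+(s,\hat y_p(s)),G_i\big).$$

By (4),

$$a'(0)=(k+1)a_{k+1}+(\partial_xa_k)(\hat a_1-a_1).$$

Parts (1) and (2) of Lemma 1.4 give $\|a_k((t_i,x),G_i)\|\le(2\mu)^{3k}$ for $\|x-x_i\|\le\mu^{-2}$. Hence $\|\partial_xa_k\|\le\mu^{4p}$ at $(z_i,G_i)$. Lemma 3.1 now yields

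$$\|a'(0)\|\ge\gamma^{k+1},\qquad\|a(0)\|\le2\gamma^k .$$

The ratio in Lemma 1.2 is unchanged when $V$ is multiplied by a scalar function that does not vanish at $0$. For the restriction $V$ of $V_{k,m}$ to our disc, we therefore get

$$r\,\frac{\|V'(0)^\perp\|}{\|V(0)\|}\ \ge\ r\,\frac{2^m\|a'(0)\|}{4^m+\|a(0)\|^2}\ \ge\ \frac1{4\gamma}\cdot\frac\gamma5=\frac1{20}.$$

This term gains at least $\log(1+\frac1{400})\ge\frac1{500}$. ∎

*Proof of Theorem 3.1.* Assertion (1) is in Lemma 3.1. Assertion (2) holds because $t_i$ is a martingale and $N\le Z$.

The point $z_i$ and the frames at the start of step $i$ are fixed before $W_i$ is drawn. By Lemma 2.3,

$$\mathbb P(\text{some step is bad})\le Z\,qn^3Z^{-4}\le1/Z. \tag{5}$$

Let $N'$ be the index of the first bad step, or $N$ if there is none. The event $\{i<N'\}$ belongs to $\mathcal F_i$, and on this event step $i$ is good and reaches (W3). Summing Lemma 3.2(2) over $i$ gives

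$$\tfrac1{500}\,\mathbb EN'\le\mathbb E\big(\Phi_{N'}-\Phi_0;\ N'>0\big)\le3R^2+Cn\ell^5 .$$

All increments here are integrable. Indeed, on $\{i<N'\}$ the variable $\Phi_i$ is bounded, while $\Phi_{i+1}$ is bounded above and has conditional mean bounded below.

The same argument counts the updates. For fixed frames, $\det M_jX_j$ is an analytic function of $(z,G)$. By Lemma 1.2, $\Psi$ does not decrease in the mean during (W3). By Proposition 2.2, each update in a good step raises it by at least $\eta^2/2$. It starts at $0$ and is bounded above by (2). So the expected number of updates before the first bad step is at most

$$12nq\,\eta^{-2}\log\mu=n\,2^{O(\sqrt\ell)} .$$

There are never more than $Z$ steps or $Z$ updates. By (5), runs with a bad step add at most $1$ to each expectation. If $N_u$ is the total number of updates, we obtain

$$\mathbb E(N+N_u)\le(n+R^2)\,2^{O(\sqrt\ell)}. \tag{6}$$

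A step makes at most $p$ calls of Lin and $O(p^2)$ further evaluations. Assertion (4) thus follows from (6) and Proposition 2.1.

Finally, if $z_N\in S$, Lemma 3.1 shows that some step was bad or that $N+N_u\ge Z$. We have $n+R^2\le Z^{1/2}$. By (5), (6) and Markov's inequality, the probability of $z_N\in S$ is at most $Z^{-1/4}\le\varepsilon$ when $C_0$ is large. ∎

## 4. PATH-FOLLOWING

*Proof of Theorem 0.1.* Put

$$k=\lceil55/\delta\rceil,\qquad\varepsilon'=\varepsilon/(4k),\qquad A=\log(1/\varepsilon')\ge5 .$$

We compute points $x_j$ with $\|h(j/k,x_j)\|\le2j\varepsilon'$ for $1\le j\le k$. The last one has residual at most $\varepsilon/2$.

Given $x_{j-1}$, we use a logarithmic coordinate around the next parameter value:

$$F(\lambda,y)=h\Big(\frac{j-e^\lambda}k,\ \frac{\delta y}3\Big),\qquad U=\{-A-3<\operatorname{Re}\lambda<4\}\times\tfrac3\delta\,\Omega .$$

This map is well defined, since $e^4/k<\delta$. Take

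$$z_0=(0,3x_{j-1}/\delta),\qquad S=\{-A<\operatorname{Re}\lambda<1\},\qquad R=A+3+3/\delta .$$

If $\|F(z)-F(z_0)\|\le\varepsilon'$, then $\|F(z)\|\le\varepsilon$. So (P) implies (3), and Theorem 3.1 applies with tolerance $\varepsilon'$.

Call a run successful if it ends with $\operatorname{Re}\lambda_N\le-A$, and in that case put $x_j=\delta y_N/3$. Schwarz's lemma on the disc of radius $\delta$ about $j/k$ gives

$$\|h(j/k,x_j)-F(z_N)\|\le\frac{2e^{-A}}{k\delta}\le\varepsilon' .$$

Thus $x_j$ has the required residual.

Let $P$ be the probability that $\operatorname{Re}\lambda_N\ge1$. We always have $\operatorname{Re}\lambda_N\ge-A-1$, and its mean is $0$. Hence $P\le(A+1)(1-P)$, that is, $1-P\ge1/(A+2)$. A run therefore succeeds with probability at least

$$\frac1{A+2}-e^{-A}\ge\frac1{2(A+2)} .$$

We repeat the run from $z_0$ until it succeeds. The expected number of evaluations over all $k$ stages is at most

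$$2k(A+2)(n+R^2)\,Q(nR/\varepsilon')^C .$$

This has the announced form, since powers of $A$ are absorbed in the last factor. Operations are counted in the same way. ∎

*Proof of Corollary 0.1.* Take $h(t,x)=\frac12\big(f(x)-(1-t)f(x_0)\big)$. On $I_\delta$ we have $|1-t|\le\frac32$, so $\|h\|\le1$. If $\|h(t,x)\|\le\varepsilon/2$, then $\|f(x)\|\le\varepsilon+3b/4<b$. So (P) holds with $\varepsilon/2$, and Theorem 0.1 applies. ∎

*Proof of Theorem 0.2.* We start from the trivial zero. Apply Theorem 3.1 with tolerance $\varepsilon/4$ and

$$R=6d,\qquad U=B(0,R),\qquad F(z)=f(z/R),\qquad S=\{\|z\|\le R-3\},\qquad z_0=0 .$$

Repeat until $z_N\notin S$, which takes at most two runs on average. Then $\|z_N\|/R>1-1/(2d)$, and homogeneity gives

$$\big\|f(z_N/\|z_N\|)\big\|\le\big(1-\tfrac1{2d}\big)^{-d}\,\frac\varepsilon4\le\frac\varepsilon2 .\qquad∎$$

We need one more lemma for Corollary 0.2.

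**LEMMA 4.1.** *Let $g:B(0,\delta)\to\mathbb C^n$ be analytic, with $\|g\|\le1$, $g(0)=0$ and $\|Dg(0)^{-1}\|\le\kappa$. Let $0<\varepsilon\le\delta^2/(16\kappa^2)$. Then $\|g(y)\|>\varepsilon$ for $\|y\|=2\kappa\varepsilon$, and every $y$ with $\|y\|\le2\kappa\varepsilon$ is an N approximate zero of $g$.*

*Proof.* On a Hilbert space, a symmetric multilinear map has the same norm as its polynomial. So Cauchy's estimates give $\|D^kg(0)/k!\|\le\delta^{-k}$. In particular $\kappa\ge\delta$ and $\gamma(g,0)\le\kappa/\delta^2$.

Put $r=2\kappa\varepsilon\le\delta^2/(8\kappa)$. On $\|y\|=r$ we have

$$\|g(y)\|\ge r/\kappa-2r^2/\delta^2\ge3\varepsilon/2 .$$

Moreover $\gamma(g,0)r\le\frac18$, so the N-γ-theorem applies. ∎

*Proof of Corollary 0.2.* (1) By (P), the set $\{\|h_1\|\le\varepsilon\}$ is compact. Let $V$ be its component containing the output, and let $\zeta$ minimize $\|h_1\|$ on $V$. Since $\|h_1(\zeta)\|<\varepsilon$, this is a local minimum.

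On $\{\|h_1\|<\varepsilon\}$ the fibres of $h_1$ are compact analytic sets. They are therefore finite, and $h_1$ is an open map there [15, Chaps. 14 and 15]. Hence $h_1(\zeta)=0$. By (P), Lemma 4.1 applies to $h_1(\zeta+\cdot)$. It shows that the connected set $V$ lies in $B(\zeta,2\kappa\varepsilon)$ and consists of N approximate zeros.

(2) Define $V$ and $\zeta$ in the same way in projective space, using unit representatives. The analytic set $\{z\in\mathbb C^{n+1}:f(z)=f(\zeta)\}$ has positive dimension at $\zeta$. By the maximum principle, it contains points of norm greater than $1$ arbitrarily close to $\zeta$. If $f(\zeta)\ne0$, normalizing these points lowers the residual, a contradiction. So $f(\zeta)=0$.

For $y\in\zeta^\perp$ with $\|y\|<d^{-1/2}$, put $g(y)=f(\zeta+y)/2$. Since $\|\zeta+y\|^d<2$, the number $\|g(y)\|$ is at most the residual of the projective point $\zeta+y$, and in particular at most $1$. Apply Lemma 4.1 with $\delta=d^{-1/2}$ and with $2\kappa$ in place of $\kappa$. ∎

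## 5. LOWER BOUNDS

In both proofs the input is random, so we may fix the internal draws of the algorithm. We also add one evaluation at the output. The letter $\Theta$ denotes a Haar distributed unitary matrix, and $e$ denotes the first coordinate vector.

*Proof of Theorem 0.3.* We may assume $m+1\le n$. In the first case take $h(t,x)=\frac12(\Theta x-te/4)$ and $x_0=0$. Then $\|h\|\le1$. Also $\|h(t,x)\|\le\frac1{32}$ implies $\|x\|\le\frac38$, so (P) holds. In the second case take $f_i(z)=(\Theta z)_{i+1}^{\,d}$ for $1\le i\le n$.

In both cases an evaluation can be simulated with one product by $\Theta$. Orthonormalize the $m+1$ query vectors in order, inserting a new direction whenever a query depends on the earlier ones. Given the past, the image of the next vector is uniform on the unit sphere orthogonal to the earlier images. So the images span a uniformly distributed subspace of dimension $m+1$. The squared norm of the projection of $e$ on this subspace has mean at most $(m+1)/n$.

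Success forces this squared norm to be at least $\frac{15}{16}$. Indeed, it gives $\|4\Theta x-e\|\le\frac14$ in the first case and $|(\Theta z)_1|^2\ge1-n\varepsilon^{2/d}$ in the second. Markov's inequality gives $\frac12\le\frac{16}{15}\cdot\frac{m+1}n$. ∎

The next proof hides the zero under Gaussian noise, as in the lower bounds for principal components in [17].

*Proof of Theorem 0.4.* Let $\mathcal H$ be the space of forms of degree $k$ in $n$ variables, with the Weyl inner product. Its dimension is at least $n^k/k!$. Let $g$ consist of $n$ independent standard complex Gaussian elements of $\mathcal H$.

For a unit vector $x$ we have $\mathbb E\exp(\|g(x)\|^2/2)=2^n$. On the unit ball, $g$ is Lipschitz with constant $k\sup\|g\|$. The sphere has a $1/(2k)$-net with at most $(5k)^{2n}$ points. A union bound therefore gives $\sup\|g\|\le C_1\sqrt{nk}$ with probability at least $\frac9{10}$. Call this event $\mathcal E$.

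Put $P(y)=4^ky_1^{k-1}y$ and

$$r=4^{-k-2},\qquad\beta=\frac r{C_1\sqrt{nk}},\qquad a=\frac{4^{-k}}2,$$

$$f^0=a(\beta g-e),\qquad f^1=f^0+a\,P\circ\Theta .$$

On $\mathcal E$ we have $\|f^0\|>4^{-k-1}$ everywhere in the ball, and $\|f^1\|\le1$.

We check that $f^1$ is an admissible input on $\mathcal E$. At $\zeta_0=\Theta^*e/4$, the map $P\circ\Theta$ has value $e$ and a derivative $A$ with $\|A^{-1}\|\le\frac14$. By Cauchy's estimates, $Df^1/a$ is within $2$ of $A$ on the closed ball of radius $r$ about $\zeta_0$. So $x\mapsto x-A^{-1}f^1(x)/a$ is a $\frac12$-contraction there, and it moves $\zeta_0$ by at most $r/4$. Its fixed point is a zero $\zeta$ with $\|\zeta\|\le\frac12$ and $\|Df^1(\zeta)^{-1}\|\le1/(2a)=4^k$.

Run the algorithm on $f^0$ and on $f^1$, cutting it off after $m$ evaluations. The value at the output has norm at most $4^{-k-1}$ with probability at most $\frac1{10}$ for $f^0$, and at least $\frac9{20}$ for $f^1$. By Pinsker's inequality, the relative entropy of the first joint law of $\Theta$ and the answers, with respect to the second, is at least $\frac15$.

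We now bound this entropy from above. Orthonormalize the evaluation functionals in $\mathcal H$ as in the previous proof, obtaining $\psi_1,\dots,\psi_{m+1}$. Given $\Theta$ and the past, the $i$th new observation is complex Gaussian with covariance $\beta^2I$. Its mean is $0$ for $f^0$ and $\langle P\circ\Theta,\psi_i\rangle$ for $f^1$. By the chain rule, the relative entropy is at most

$$\beta^{-2}\sum_i\mathbb E_0\|\langle P\circ\Theta,\psi_i\rangle\|^2,$$

where $\mathbb E_0$ refers to the run on $f^0$. In that run the $\psi_i$ are independent of $\Theta$. The unitary group acts irreducibly on $\mathcal H$, and each component of $P$ has norm at most $4^k$. By Schur orthogonality, each expectation is at most $n16^k/\dim\mathcal H$. Therefore

$$\tfrac15\le C(m+1)\,n^{2-k}\,256^k\,k\cdot k! ,$$

and $k\cdot k!\le k^k$ completes the proof. ∎

## 6. MISCELLANEOUS

6.1. *Inexact Values.* Evaluations enter only through Lemma 1.1. An error of norm at most $\mu^{-50p^2}$ in each value changes a divided difference by at most $\mu^{-50p^2}(\nu\rho)^{-p}\le\omega/2$. The total error is then still at most $\omega$, and the proofs are unchanged. So the black box need only return its values rounded to $O(\ell^3)$ binary places. The other operations are still assumed exact, and we make no claim about their numerical stability.

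6.2. *Very Small Residuals.* For very small $\varepsilon$ it is cheaper to form the whole secant matrix at every step. With $n$ products one gets a matrix $\hat J$ with $\|\hat J-J\|\le n\omega$. Put $\hat a_k=-\hat J^{-1}\hat b_k$, and stop if $\hat J$ is singular.

The estimate $\|e_k\|\le\mu^{-8p}$ still holds whenever $\|\hat a_k\|\le2\mu^{4p+1}$. This covers the good steps and all accepted coefficients. Section 3 then applies without frames, regularity now meaning $\|J^{-1}\|\le\mu$. Thus the factor $Q(s)^C$ in the bounds of Theorems 0.1 and 0.2 can be replaced with $Cn(\log 2s)^C$.

6.3. *The Remaining Factor.* The walk itself takes only $O(R^2+n\ell^5)$ steps on average. The factor $2^{O(\sqrt\ell)}$ comes from Section 2, where the $2^{q+1}$ products of one cycle are balanced against the gain $\eta^2/2$ of one update. We do not know whether it can be replaced with a power of $\ell$.

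## REFERENCES

1. L. Balzano, R. Nowak, and B. Recht, Online identification and tracking of subspaces from highly incomplete information, *in* "Proc. 48th Allerton Conference," 2010.
2. C. Beltrán and L. M. Pardo, Fast linear homotopy to find approximate zeros of polynomial systems, *Found. Comput. Math.* **11** (2011), 95–129.
3. L. Blum, F. Cucker, M. Shub, and S. Smale, "Complexity and Real Computation," Springer-Verlag, New York, 1998.
4. C. G. Broyden, A class of methods for solving nonlinear simultaneous equations, *Math. Comp.* **19** (1965), 577–593.
5. P. Bürgisser and F. Cucker, On a problem posed by Steve Smale, *Ann. of Math.* **174** (2011), 1785–1836.
6. P. Bürgisser, F. Cucker, and P. Lairez, Rigid continuation paths II. Structured polynomial systems, *Forum Math. Pi* **11** (2023); arXiv:2010.10997.
7. G. A. Edgar, Analytic martingale convergence, *J. Funct. Anal.* **69** (1986), 268–280.
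8. P. E. Gill, G. H. Golub, W. Murray, and M. A. Saunders, Methods for modifying matrix factorizations, *Math. Comp.* **28** (1974), 505–535.
9. M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* **5** (1989), 379–416.
10. R. Jiang, Q. Jin, and A. Mokhtari, Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence, *in* "Proc. COLT," 2023.
11. A. R. Jones, K. Lee, and J. I. Rodriguez, Rigid homotopies for zero dimensional Waring structured polynomial systems, arXiv:2605.04302, 2026.
12. M.-H. Kim, M. Martens, and S. Sutherland, Geometry of polynomials and root-finding via path-lifting, *Nonlinearity* **31** (2018); arXiv:0903.3674.
13. P. Lairez, Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems, *J. Amer. Math. Soc.* **33** (2020), 487–526.
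14. M. E. Muller, Some continuous Monte Carlo methods for the Dirichlet problem, *Ann. Math. Statist.* **27** (1956), 569–589.
15. W. Rudin, "Function Theory in the Unit Ball of $\mathbb C^n$," Springer-Verlag, New York, 1980.
16. A. Sankar, D. A. Spielman, and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.* **28** (2006), 446–476.
17. M. Simchowitz, A. El Alaoui, and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *in* "Proc. 50th STOC," 2018.
18. S. Telen, M. Van Barel, and J. Verschelde, A robust numerical path tracking algorithm for polynomial homotopy continuation, *SIAM J. Sci. Comput.* **42** (2020), A3610–A3637.
19. J.-C. Yakoubsohn, Finding zeros of analytic functions: α theory for secant type methods, *J. Complexity* **15** (1999), 239–281.
20. D. Zhang and L. Balzano, Global convergence of a Grassmannian gradient descent algorithm for subspace estimation, *in* "Proc. AISTATS," 2016.
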